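# Compression Limits for Reaching Fairness by Reallocating Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a given allocation of $m$ indivisible goods be made fair by reallocating at most $k$ of them? Bredereck et al. (2026) reduced this question, for EF1 and EFX, to instances with $O(m^3)$ agents, and found that EF, EFX and EF1 behave almost alike computationally. We show that preprocessing separates the three notions, and that the weakest is the hardest to compress. For binary valuations, EF, EFX and EF1 have kernels of $O(m^2)$, $O(m^3)$ and $O(m^4)$ bits, and none of these exponents can be lowered unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Under the same assumption, the cubic number of agents is optimal for EF1 among polynomial-time reductions that keep $O(m)$ goods, even if they rewrite all valuations. For general additive valuations we obtain matching bounds in the oracle communication model, again under this assumption. There the exponents are $3$, $3$ and $4$, and for EF1 with at most $m^\gamma$ agents, $1\le\gamma\le3$, the exponent is $\min\{\max\{3,\gamma+\frac32\},\frac{\gamma+5}2\}$.

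## 1 Introduction

An allocation that is envy-free up to one good (EF1) is easy to compute from scratch [1]. The task changes when the goods already have owners and each change of ownership has a cost. Yuen et al. [2] studied repairs by exchanges, and Chandramouleeswaran et al. [3] studied transfers that create no new EF1-envy.

Recently, Bredereck et al. [4] proposed to count the goods whose owner changes. They mapped the complexity of this problem for EF1, envy-freeness (EF), and envy-freeness up to any good (EFX). Their algorithm for few goods rests on a preprocessing step: for EF1 and EFX, all but $O(m^3)$ agents can be deleted [4, Lemma 4.1]. Since at most $m$ agents can receive anything, one might expect this bound to be far from optimal.

In this paper, we determine how far such preprocessing can go. Deltl [5] gave a polynomial kernel in the number of goods for minimum-cost EFX allocation, and polynomial kernels have been ruled out for other fair division problems under other parameters [6, 7]. We know of no earlier result that identifies the optimal polynomial degree for a problem of this kind.

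**Formal Model.** We study the problem of [4], and also allow envy-freeness up to $c$ goods (EF$c$) for a fixed $c\ge1$. Throughout, $\beta\in\{\mathrm{EF},\mathrm{EFX},\mathrm{EF}c\}$, and we drop the prefix "Good-Bounded" after the definition.

> **Good-Bounded $\beta$-Reformability**
>
> **Input:** A set $A$ of $n$ agents with additive valuations over a set $G$ of $m$ goods, an allocation $\sigma$, and a budget $k$.
>
> **Question:** Does some $\beta$-allocation differ from $\sigma$ in the owners of at most $k$ goods?

The *compression exponent* is the infimum of all $\eta$ such that a polynomial-time algorithm can decide the problem after sending $O(m^\eta)$ bits to an all-powerful oracle. A kernel is the special case in which the algorithm sends one equivalent instance.

**Our Contribution.** All our lower bounds, except Observation 2.3, assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

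For binary valuations, the compression exponents of EF, EFX and EF$c$ are $2$, $3$ and $c+3$, and kernels attain them [Thms 3.3 and 4.2]. For EFX, we lower the number of agents from $O(m^3)$ to $O(m^2)$ [Lemma 4.1]. For EF1, the reduction of [4] already gives the optimal exponent, $4$.

For general additive valuations, the exponents are $3$, $3$ and $c+3$ [Thms 3.3, 3.5 and 4.3]. Here the upper bounds are interactive protocols, not kernels. For EF1 with $n\le m^\gamma$, where $\gamma\in[1,3]$ is rational, the exponent is $\gamma+1$ for binary valuations. For general valuations it is

$$
\eta(\gamma)=\begin{cases}3&\text{if }1\le\gamma\le\frac32,\\ \gamma+\frac32&\text{if }\frac32\le\gamma\le2,\\ \frac{\gamma+5}{2}&\text{if }2\le\gamma\le3.\end{cases}
$$

These three regimes come from the Zarankiewicz problem for 4-cycles. The upper bound uses the double counting of Kővári, Sós and Turán [8]. The lower bound uses lines over a finite field, in the spirit of Reiman [9].

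It follows that no polynomial-time reduction for EF1 achieves $O(m)$ goods and $O(m^{3-\varepsilon})$ agents, whatever valuations it outputs [Cor. 4.4]. The exponent $4$ also applies to welfare maximization within EF1 with values in $\{0,1,2\}$, a problem with no initial allocation [Cor. 4.5].

| Fairness | Agents after reduction | Binary (kernels) | General (protocols) |
|---|---|---|---|
| EF | $O(m)$ | $2$ | $3$ |
| EFX | $O(m^2)$ | $3$ | $3$ |
| EF1 | $O(m^3)$ | $4$ | $4$ |
| EF$c$ | $O(m^{c+2})$ | $c+3$ | $c+3$ |

*Table 1: Compression exponents of $\beta$-Reformability, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.*

Our lower bounds use the framework of Dell and van Melkebeek [10], and we arrange the input formulas in a table, as Dell and Marx [11] do. Jansen, Roy and Włodarczyk [12] showed for other problems that large weights can raise the compression exponent.

## 2 Preliminaries

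We write $[t]=\{1,\dots,t\}$ and assume $m\ge2$ and $k\le m$.

**Model.** Agent $a$ has values $v_a(g)\in\mathbb Z_{\ge0}$, extended additively to sets. Her *support* is $P_a=\{g:v_a(g)>0\}$, and she is *indifferent* if $P_a=\emptyset$. Valuations are *binary* if all values lie in $\{0,1\}$. An allocation $\pi=(\pi_a)_{a\in A}$ is a partition of $G$ into possibly empty bundles. A *solution* is a $\beta$-allocation that moves at most $k$ goods.

**Fairness.** Each notion imposes a condition on all pairs of agents $a,b$.

- EF requires $v_a(\pi_a)\ge v_a(\pi_b)$.
- EFX requires $v_a(\pi_a)\ge v_a(\pi_b\setminus\{g\})$ for every $g\in\pi_b$. As in [4], this includes goods of value zero.
- EF$c$ requires $v_a(\pi_a)\ge v_a(\pi_b\setminus D)$ for some set $D$ of at most $c$ goods.

The *order* $r$ of $\beta$ is $0$ for EF, $1$ for EFX, and $c+1$ for EF$c$. Adding goods that nobody values does not change the answer for EF1. We call this *padding*.

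**Compression.** In an *oracle communication protocol* [10], Alice holds the input and runs in deterministic polynomial time. Bob has unlimited computing power but does not see the input. They exchange messages until Alice knows the answer. The *cost* is the number of bits sent from Alice to Bob. The compression exponent of a class of instances is the infimum of all $\eta$ for which the class has a protocol of cost $O(m^\eta)$.

Let $U$ be the set of all clauses with one to three literals over $s$ variables, and let $u=|U|=O(s^3)$. A *formula* is a subset of $U$.

**Lemma 2.1.** *Let $\eta>0$. Suppose that, for all $s,t\ge2$, a construction running in time polynomial in $s$ and $t$ turns $T=\Omega(t^\eta)$ formulas into one instance of a class $\mathcal I$. Suppose that this instance has $O(tu)$ goods and is a yes-instance exactly when some formula is satisfiable. Then $\mathcal I$ has compression exponent at least $\eta$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

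*Proof.* We use the complementary witness lemma [10]. It states that a language $L$ is in $\mathrm{coNP/poly}$ if, for some polynomially bounded $T(s)\ge1$, a protocol of cost $O(T(s)\log T(s))$ decides whether one of at most $T(s)$ strings of length at most $s$ belongs to $L$.

Take $L=$ 3-SAT, whose instances of length at most $s$ have at most $s$ variables. Assume that $\mathcal I$ has a protocol of cost $O(m^{\eta-\varepsilon})$ with $0<\varepsilon<\eta$. Set $t=s^{\lceil3\eta/\varepsilon\rceil}$. Alice applies the construction, repeating formulas if she has fewer than $T$, and runs the protocol. The cost is $O(t^{\eta-\varepsilon}s^{3\eta})=O(t^\eta)=O(T)$. ∎

**Point Location.** We use the following result of Kane, Lovett and Moran [13, Corollary 1.9]. For every $H\subseteq\{-1,0,1\}^m$, a deterministic decision tree of depth $O(m\log m\log|H|)$ determines the signs of all products $\langle h,v\rangle$, $h\in H$, for an unknown $v\in\mathbb R^m$. Each query asks for the sign of $\langle h,v\rangle$ or $\langle h-h',v\rangle$ with $h,h'\in H$.

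**Relation between fairness criteria.** Private goods let EF express a bounded amount of envy.

**Lemma 2.2.** *Given an instance and integers $\mu_a\ge0$, add to each initial bundle $\sigma_a$ a new good worth $\mu_a$ to $a$ and $0$ to everyone else. The new instance has an EF solution if and only if some allocation $\pi$ of the old goods moves at most $k$ goods and satisfies*

$$v_a(\pi_a)+\mu_a\ge v_a(\pi_b)\qquad\text{for all }a,b.\tag{1}$$

*Proof.* Given such a $\pi$, leave the new goods in place. Conversely, restrict an EF solution $\pi'$ to the old goods, obtaining $\pi$. Then $v_a(\pi_a)+\mu_a\ge v_a(\pi'_a)\ge v_a(\pi'_b)\ge v_a(\pi_b)$. ∎

For an agent with a binary valuation and $\mu_a=1$, condition (1) is exactly her EF1 condition.

**Comparison to previous preprocessing.** The reduction in [4] only deletes agents whose initial bundle is empty. For such rules, the cubic bound is tight unconditionally.

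**Observation 2.3.** *For every $t\ge1$, there is a binary no-instance of EF1-Reformability with $m=3t$ goods and at least $2m^3/27$ initially empty agents, such that deleting any nonempty set of these agents yields a yes-instance.*

*Proof.* Let $G=X\cup Z$ with $|X|=2t$ and $|Z|=t$. An indifferent owner holds all goods, and $k=m-2$. For each pair $\{x,x'\}\subseteq X$, add $t+1$ binary agents with support $\{x,x'\}\cup Z$. This gives $\binom{2t}{2}(t+1)\ge2t^3$ agents.

The owner must retain two goods, and every agent who values both needs another good that she values. If both lie in $X$, then $t+1$ agents compete for $Z$. Otherwise, at least $(2t-1)(t+1)>m-2$ agents need a good. Hence there is no solution.

After a deletion, some pair in $X$ has at most $t$ agents left. Let the owner retain that pair, and give each of these agents one good of $Z$. This partial allocation is EF1. Complete it by envy-cycle elimination [1]. The owner lies on no envy cycle, so she keeps the pair. ∎

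## 3 Compression Lower Bounds

We first treat binary valuations and then extend the construction to general ones. Both reductions pass through the following problem.

> **Triggered Matching**
>
> **Input:** Disjoint nonempty *groups* $S_1,\dots,S_h$ of *switches*, with union $S$; a set $R$ of *resources*; and a set $\Gamma$ of *claims*. Each claim $a$ has a *trigger* $T_a\subseteq S$ and a set of *options* $O_a\subseteq R$.
>
> **Question:** Is there a *selection* $K$, containing one switch from each group, such that the claims with $T_a\subseteq K$ can be given pairwise distinct options?

A claim with $T_a\subseteq K$ is *active*, and a selection as in the question is *feasible*. The *width* is the largest size of a trigger, and $N=|S|+|R|$. We say that a switch, or a set of switches, *blocks* a resource $z$ if it is the trigger of a claim whose only option is $z$.

### 3.1 Binary valuations

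The order of $\beta$ determines how wide a trigger it can simulate.

**Lemma 3.1.** *Let $\beta\in\{\mathrm{EFX},\mathrm{EF}c\}$ have order $r$. An instance of Triggered Matching of width at most $r$ can be turned in polynomial time into an equivalent binary instance of $\beta$-Reformability with $O(N)$ goods. For EF1, it has $O(N+|\Gamma|)$ agents.*

*Proof.* For EFX, set $c=1$. We make three changes, none of which affects the answer.

1. Add $c+1$ groups with one switch each, and use these switches to extend every trigger to size exactly $r$.
2. Add $c$ dummy resources that are options of no claim.
3. For EFX only, add for each group a new resource that is blocked by every switch of that group.

Now $h\ge c+1$. The goods are $S\cup R$, and the budget is $k=|S|+|R|-h-c$. An indifferent *keeper* holds $S$, and an indifferent *store* holds $R$. All other agents start empty and have binary valuations:

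- For each good, there is one indifferent *spare* agent.
- For each claim $a$, there is a *claimant* with support $T_a\cup O_a$.
- To *guard* a set $D$, we add $|D|+1$ *guards* with support $D$. We guard $R$. For EF$c$, we also guard every union of $c$ groups.

The stated size bounds follow by counting. If $D$ is guarded, then in any allocation some guard of $D$ has value $0$. Hence no bundle of a $\beta$-allocation contains more than $c$ goods of $D$.

$(\Rightarrow)$ Let $K$ be feasible. The keeper retains $K$, and the store retains the $c$ dummies. Each active claimant receives her assigned option, and every remaining good goes to its own spare agent. Exactly $k$ goods move.

Every bundle except $K$ has at most $c$ goods, so only $K$ can cause a violation. Guards and inactive claimants value at most $c$ goods of $K$ in the EF$c$ case, and none in the EFX case. An active claimant values exactly $r$ goods of $K$ and holds a good of value $1$. Thus the allocation satisfies $\beta$.

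$(\Leftarrow)$ In a solution, at least $h+c$ goods stay in place, and the store retains at most $c$. So the set $K$ of switches retained by the keeper has $|K|\ge h\ge2$. A claimant with $T_a\subseteq K$ needs positive value. Her trigger is with the keeper, so she holds one of her options.

It remains to show that $K$ is a selection. As $|K|\ge h$, it suffices to exclude two switches from one group. For EFX, their two claimants would need the same resource from step 3. For EF$c$, consider $c$ groups that contain the most members of $K$. Either each of them meets $K$, and one does so twice, or together they contain all of $K$. In both cases their union contains at least $c+1$ goods of $K$, although it is guarded. ∎

We call the allocation in $(\Rightarrow)$ *canonical*. For EF1, its only bundle with more than one good is $K$.

Direction $(\Leftarrow)$ uses only the budget and the fairness conditions of claimants and guards. Its conclusions therefore survive if we add initially empty agents or change the valuations of the keeper, the store and the spare agents.

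**The frame.** Both lower bounds use one gadget to choose a row, a column and a truth assignment. It depends on $t$ and on an index set $E$.

- *Rows.* There is one group $\{\mathrm{row}_p:p\in[t]\}$. The switch $\mathrm{row}_p$ blocks a resource $y_{p,e}$ for each $e\in E$.
- *Columns.* For each $q\in[t]$, there is a group $\{\mathrm{on}_q,\mathrm{off}_q\}$. The switch $\mathrm{off}_q$ blocks a resource $z_{q,e}$ for each $e\in E$. Every switch $\mathrm{on}_q$ blocks the same additional resource.
- *Variables.* For each variable, its two literals form a group. For each clause $C\in U$ and literal $\ell\in C$, a resource $\mathrm{lit}_{C,\ell}$ is blocked by the negation of $\ell$. Let $L_C=\{\mathrm{lit}_{C,\ell}:\ell\in C\}$.

For $p^*,q^*\in[t]$ and a truth assignment $\tau$, let $F(p^*,q^*,\tau)$ consist of all $y_{p,e}$ with $p\ne p^*$, all $z_{q^*,e}$, and all $\mathrm{lit}_{C,\ell}$ with $\ell$ true under $\tau$. The frame has two properties.

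**(F1)** Select $\mathrm{row}_{p^*}$, $\mathrm{on}_{q^*}$, all $\mathrm{off}_q$ with $q\ne q^*$, and the literals true under $\tau$. Then the active frame claims can be served, and they leave $F(p^*,q^*,\tau)$ free.

**(F2)** Whenever all active frame claims are served, there are $p^*,q^*,\tau$ such that these claims occupy every $y$-, $z$- and $\mathrm{lit}$-resource outside $F(p^*,q^*,\tau)$.

For (F2), note that at most one switch $\mathrm{on}_q$ can be selected. If none is, any $q^*$ will do.

**Lemma 3.2.** *Fix $\kappa\ge0$ and let $1\le\lambda\le t$. From $\lambda^\kappa t^2$ formulas one can build in polynomial time an instance of Triggered Matching that is a yes-instance exactly when some formula is satisfiable. It has width at most $\max\{\kappa,1\}$, $N=O(tu)$, and $|\Gamma|=O(\lambda^\kappa tu)$.*

*Proof.* Index the formulas as $\varphi_{\alpha,p,q}$ with $\alpha\in[\lambda]^\kappa$ and $p,q\in[t]$. Take the frame with $E=U$, and add $\kappa$ *address groups* of $\lambda$ switches each. An address $\alpha$ corresponds to a set $T_\alpha$ with one switch from each address group. For all $\alpha$, $p$ and $C\in U$, add a claim $(\alpha,p,C)$ with trigger $T_\alpha$ and options

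$$\{y_{p,C}\}\ \cup\ \{z_{q,C}:C\notin\varphi_{\alpha,p,q}\}\ \cup\ L_C .$$

The size bounds follow by counting.

$(\Rightarrow)$ Let $\tau$ satisfy $\varphi_{\alpha,p^*,q^*}$. Select $T_\alpha$ and the switches in (F1). For $p\ne p^*$, claim $(\alpha,p,C)$ takes $y_{p,C}$. Claim $(\alpha,p^*,C)$ takes $z_{q^*,C}$ if $C\notin\varphi_{\alpha,p^*,q^*}$. Otherwise it takes $\mathrm{lit}_{C,\ell}$ for a true literal $\ell\in C$. These resources are free and distinct.

$(\Leftarrow)$ Let a feasible selection contain $T_\alpha$, and take $p^*,q^*,\tau$ from (F2). For $C\in\varphi_{\alpha,p^*,q^*}$, the only options of $(\alpha,p^*,C)$ that lie in $F(p^*,q^*,\tau)$ belong to true literals of $C$. Hence $\tau$ satisfies this formula. ∎

**Theorem 3.3.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the following hold for binary valuations.*

*(a) If $\beta$ has order $r$, then $\beta$-Reformability has compression exponent at least $r+2$.*

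*(b) For rational $\gamma\in[1,3]$, EF1-Reformability with $n\le m^\gamma$ has compression exponent at least $\gamma+1$.*

*Proof.* In each case we verify the hypothesis of Lemma 2.1.

(a) For EFX and EF$c$, apply Lemma 3.2 with $\kappa=r$ and $\lambda=t$, followed by Lemma 3.1. This encodes $t^{r+2}$ formulas with $O(tu)$ goods.

For EF, take $\kappa=0$ and apply Lemma 3.1 for EF1. The result encodes $t^2$ formulas and has $O(tu)$ goods and agents. Lemma 2.2 with all $\mu_a=1$ turns it into a binary EF instance with $O(tu)$ goods.

(b) Take $\kappa=2$ and $\lambda=\lfloor t^{(\gamma-1)/2}\rfloor$. The EF1 instance encodes $\Omega(t^{\gamma+1})$ formulas and has $O(t^\gamma u)$ agents. Padding to a sufficiently large constant multiple of $tu$ goods ensures $n\le m^\gamma$. ∎

### 3.2 General valuations

With large values, one entry of the valuation matrix can store many bits. To read them, an agent must value many of the keeper's goods. Every empty agent, however, may value at most one of those goods. We meet both demands by placing the supports on lines.

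**Lemma 3.4.** *Let $\lambda,\omega,Q$ be positive integers with $\lambda\le t$ and $\omega Q\le2t$. Assume that $\lambda=1$, or that $Q$ is a prime larger than both $\lambda$ and $\omega$. From $\lambda^2t^2\omega$ formulas one can build in polynomial time an instance of EF1-Reformability with $O(tu)$ goods and $O(\lambda^2tu)$ agents that is a yes-instance exactly when some formula is satisfiable. If $\lambda=1$, the same holds for EF-Reformability.*

*Proof.* Index the formulas as $\varphi_{\alpha,p,q,\rho}$ with $\alpha=(i,j)\in[\lambda]^2$, $p,q\in[t]$ and $\rho\in[\omega]$. Define $\alpha[\rho]=(i+\rho j)\bmod Q$. Then

$$\text{distinct addresses agree in at most one of }\ i,\ j,\ \alpha[1],\dots,\alpha[\omega].\tag{2}$$

For $\lambda=1$ this is vacuous. Otherwise, any two of these linear forms in $(i,j)$ are independent over $\mathbb Z_Q$, and distinct addresses remain distinct modulo $Q$.

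*Switches and claims.* Take the frame with $E=U\times\{0,1\}$ and two address groups of size $\lambda$, with $T_\alpha$ as before. Add a group $\{\mathrm{pos}_\rho:\rho\in[\omega]\}$. For every $C\in U$ and $\rho\in[\omega]$, add the following.

- A group of *digit switches* $d_{C,\rho,x,\delta}$, with $x\in\mathbb Z_Q$ and $\delta\in\{0,1\}$.
- For each $x$, a resource $f_{C,\rho,x}$. It is blocked by $d_{C,\rho,x,0}$, by $d_{C,\rho,x,1}$, and by every $T_\alpha$ with $\alpha[\rho]\ne x$.
- For each $x$, a *test claim* with trigger $\{\mathrm{pos}_\rho,d_{C,\rho,x,1}\}$ and options $L_C$.

In a feasible selection containing $T_\alpha$, the resources $f_{C,\rho,x}$ force the selected digit switch of group $(C,\rho)$ to have $x=\alpha[\rho]$. The width is $2$, so Lemma 3.1 yields an EF1 instance.

*Additional agents.* Let $M=2^{\omega+1}$, and define

$$V^1_{\alpha,p,q,C}=\sum_{\rho:\,C\in\varphi_{\alpha,p,q,\rho}}2^\rho,\qquad V^0_{\alpha,p,q,C}=\sum_{\rho:\,C\notin\varphi_{\alpha,p,q,\rho}}2^\rho .$$

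These two numbers sum to $M-2$. We add two kinds of initially empty agents.

For all $\alpha,p,C,\delta$, the *reader* $(\alpha,p,C,\delta)$ has the following nonzero values.

| Good | Value |
|---|---|
| each of the two switches in $T_\alpha$ | $M$ |
| $d_{C,\rho,\alpha[\rho],\delta}$, for $\rho\in[\omega]$ | $2^\rho$ |
| $y_{p,(C,\delta)}$ | $2M$ |
| $z_{q,(C,\delta)}$, for $q\in[t]$ | $M+V^\delta_{\alpha,p,q,C}$ |

For each digit switch $d_{C,\rho,x,\delta}$, a binary *inspector* values that switch and all $z_{q,(C,\delta)}$, $q\in[t]$.

Since $\omega Q\le2t$, there are $O(tu)$ goods and $O(\lambda^2tu)$ agents. Every value has $O(t)$ bits.

$(\Rightarrow)$ Let $\tau$ satisfy $\varphi_{\alpha^*,p^*,q^*,\rho^*}$. Let $K$ consist of the switches in (F1), $T_{\alpha^*}$, $\mathrm{pos}_{\rho^*}$, and the switches $d_{C,\rho,\alpha^*[\rho],\delta}$, where $\delta=1$ exactly if $C\in\varphi_{\alpha^*,p^*,q^*,\rho}$.

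Each resource $f_{C,\rho,x}$ is blocked by exactly one active claim. There is one active test claim for each clause of the satisfied formula, and it takes the resource of a true literal. So $K$ is feasible.

Start from the canonical allocation, in which the free $y$- and $z$-resources go to spare agents. Instead, give reader $(\alpha^*,p,C,\delta)$ the resource $y_{p,(C,\delta)}$ if $p\ne p^*$, and $z_{q^*,(C,\delta)}$ if $p=p^*$. The number of moved goods is unchanged, and $K$ is still the only bundle with more than one good.

An inspector values at most one good of $K$. By (2), so does every reader with an address other than $\alpha^*$. Reader $(\alpha^*,p,C,\delta)$ values $K$ minus one address switch at

$$M+V^\delta_{\alpha^*,p^*,q^*,C}<2M .$$

Her own good is worth exactly the left-hand side if $p=p^*$, and $2M$ otherwise. Hence the allocation is EF1.

$(\Leftarrow)$ Let $\pi$ be a solution. As in Lemma 3.1, the keeper retains a selection $K$, and every active claimant holds one of her options. Let $K$ contain $T_{\alpha^*}$ and $\mathrm{pos}_{\rho^*}$, and take $p^*,q^*,\tau$ from (F2). Fix a clause $C$. For $\delta\in\{0,1\}$, let $X^\delta$ be the sum of $2^\rho$ over all $\rho$ with $d_{C,\rho,\alpha^*[\rho],\delta}\in K$. Then $X^0+X^1=M-2$.

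Consider the reader $a=(\alpha^*,p^*,C,\delta)$. She values each good of $K$ at most $M$, and the keeper's bundle contains $K$. So EF1 implies

$$v_a(\pi_a)\ge v_a(K)-M=M+X^\delta .\tag{3}$$

Her address switches are with the keeper. The resource $y_{p^*,(C,\delta)}$ and all $z_{q,(C,\delta)}$ with $q\ne q^*$ are with claimants. Her digit switches are worth less than $M$ in total. She therefore holds $z_{q^*,(C,\delta)}$.

Suppose that she also holds a digit switch that she values. Its inspector then values two goods of $\pi_a$, while the rest of the inspector's support is with claimants. This violates EF1. Thus $v_a(\pi_a)=M+V^\delta_{\alpha^*,p^*,q^*,C}$, and (3) gives

$$V^\delta_{\alpha^*,p^*,q^*,C}\ge X^\delta\qquad\text{for }\delta=0,1 .$$

Summed over $\delta$, both sides equal $M-2$, so both inequalities are equalities. By uniqueness of binary expansions, $d_{C,\rho^*,\alpha^*[\rho^*],1}\in K$ whenever $C\in\varphi_{\alpha^*,p^*,q^*,\rho^*}$. For each such clause a test claim is active, and by (F2) its claimant holds the resource of a true literal. Hence $\tau$ satisfies the formula.

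*The case of EF.* Let $\lambda=1$. Apply Lemma 2.2 with $\mu_a=M$ for readers and $\mu_a=1$ for all other agents. This adds $O(tu)$ goods.

In $(\Rightarrow)$, every reader now has address $\alpha^*$ and holds a good worth at least $M$. She satisfies (1) toward $K$ by the calculation above. She satisfies it toward every other bundle because no single good is worth more than $2M$ to her. The remaining agents are binary, so for them (1) is the same as EF1.

In $(\Leftarrow)$, we used only the EF1 conditions of binary agents and inequality (3). Both follow from (1). ∎

**Theorem 3.5.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the following hold for general additive valuations.*

*(a) EF-Reformability has compression exponent at least $3$.*

*(b) For rational $\gamma\in[1,3]$, EF1-Reformability with $n\le m^\gamma$ has compression exponent at least $\eta(\gamma)$.*

*Proof.* We combine Lemmas 3.4 and 2.1. The choice $\lambda=Q=1$, $\omega=t$ encodes $t^3$ formulas with $O(tu)$ goods and agents. This proves (a). After padding, it also proves (b) for $\gamma\le3/2$.

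For $\gamma>3/2$, set

$$\lambda=\lfloor t^{(\gamma-1)/2}\rfloor,\qquad D=\max\{\lambda,\lceil\sqrt t\rceil\},\qquad\omega=\lfloor t/D\rfloor ,$$

and choose a prime $Q$ with $D<Q\le2D$. Then $1\le\omega\le\sqrt t<Q$, $\lambda<Q$, and $\omega Q\le2t$. There are $O(t^\gamma u)$ agents, so padding ensures $n\le m^\gamma$ with $O(tu)$ goods. The number of formulas is

$$\lambda^2t^2\omega=\Omega\bigl(t^{\gamma+1}\cdot\min\{t^{1/2},t^{(3-\gamma)/2}\}\bigr)=\Omega\bigl(t^{\eta(\gamma)}\bigr).\qquad∎$$

## 4 Preprocessing Algorithms

We now match these lower bounds. Call a set $B$ of goods a *threat* to agent $a$ if $a$, holding nothing, would violate $\beta$ toward an owner of $B$. This depends only on her support:

- for EF, it means $B\cap P_a\ne\emptyset$;
- for EFX, it means $B\cap P_a\ne\emptyset$ and $|B|\ge2$;
- for EF$c$, it means $|B\cap P_a|\ge c+1$.

Call $B$ *admissible* if it is a threat to at most $m$ agents. Subsets of admissible sets are admissible. Every bundle of a $\beta$-allocation is admissible, since each threatened agent must hold a good.

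The next lemma adapts the marking argument of [4, Lemma 4.1 and Theorem 4.2].

**Lemma 4.1.** *Let $\beta$ have order $r$. In polynomial time, one can either reject an instance correctly or delete agents to obtain an equivalent instance with $O(m^{r+1})$ agents.*

*Proof.* Assume $n>m$. Mark all agents with a nonempty initial bundle, and $m$ arbitrary agents.

If $r\ge1$, then for each set $T$ of $r$ goods, mark $m+1$ agents whose support contains $T$, or all of them if there are fewer. If $r=0$, every agent who is not indifferent needs a good. We reject if there are more than $m$ such agents, and mark them otherwise. Finally, delete all unmarked agents.

$(\Rightarrow)$ Suppose that a solution gives $j$ goods to unmarked agents. These goods already count as moved. At most $m-j$ marked agents hold a good, so at least $j$ hold none. Give the $j$ goods to distinct such agents. No marked agent loses value, and each new bundle is a single good from an old bundle. So no violation arises.

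$(\Leftarrow)$ Take a solution of the reduced instance, and restore the deleted agents with empty bundles. For $r=0$, they are indifferent. For $r\ge1$, suppose that a bundle $B$ is a threat to a deleted agent $a$. Choose $T\subseteq B\cap P_a$ with $|T|=r$. As $a$ is unmarked, $m+1$ agents were marked for $T$. The bundle $B$ is a threat to all of them, so it is inadmissible in the reduced instance, a contradiction. ∎

**Theorem 4.2.** *For binary valuations and $\beta$ of order $r$, $\beta$-Reformability has a kernel of $O(m^{r+2})$ bits. For fixed $\gamma\ge1$, binary instances with $n\le m^\gamma$ can be encoded in $O(m^{\gamma+1})$ bits.*

*Proof.* When $n$ is polynomial in $m$, the valuations take $nm$ bits, while $n$, $\sigma$ and $k$ take $O(m\log m)$ bits. For the first statement, apply Lemma 4.1 beforehand. ∎

For general valuations, admissibility limits how much Bob needs to learn about each agent.

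**Theorem 4.3.** *For general additive valuations and $\beta$ of order $r$, $\beta$-Reformability has a protocol of cost $O(m^{\max\{3,r+2\}}\log^2m)$. For $\gamma\in[1,3]$, EF1-Reformability with $n\le m^\gamma$ has a protocol of cost $O(m^{\eta(\gamma)}\log^2m)$.*

*Proof.* For the first statement, Alice begins by applying Lemma 4.1. In both cases she sends $n$, $m$, $k$, $\sigma$ and all supports, using $O(nm+m\log m)$ bits.

For each agent $a$, Bob computes a largest admissible set $B_a\subseteq P_a$. Let $w_a=|B_a|$ and $W=\sum_aw_a$. Define

$$H_a=\{\mathbf 1_X-\mathbf 1_Y:\ X,Y\subseteq P_a,\ |X|,|Y|\le w_a\},$$

so that $|H_a|\le(m+1)^{2w_a}$. Bob runs the decision tree of [13] for $H_a$ on the unknown vector $v_a$. Alice answers each query in polynomial time with two bits. This takes $O(mw_a\log^2m)$ queries.

*Correctness.* Bob enumerates all allocations that move at most $k$ goods and have only admissible bundles. These include all solutions. In such an allocation, each bundle meets $P_a$ in at most $w_a$ goods. Every comparison in the fairness condition of $a$ is therefore decided by the sign of $\langle h,v_a\rangle$ for some $h\in H_a$. So Bob can report the answer.

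*Cost.* The total cost is

$$O\bigl(nm+m\log m+mW\log^2m\bigr).\tag{4}$$

For EF, we have $W\le nm=O(m^2)$.

Now let $r\ge1$. A set $T$ of $r$ goods lies in at most $m$ of the sets $B_a$ with $w_a\ge2$, because any one of these sets is a threat to all the corresponding agents. Hence

$$\sum_{a:\,w_a\ge2}\binom{w_a}{r}\le m\binom mr .\tag{5}$$

Since $w\le r+\binom wr$ for all $w\ge0$, we obtain $W\le rn+m^{r+1}=O(m^{r+1})$. This proves the first statement.

For EF1 we bound $W$ in two further ways. First, (5) gives $\sum_{a:\,w_a\ge1}(w_a-1)^2\le m^3$. By the Cauchy–Schwarz inequality,

$$W\le n+\sqrt{nm^3}.\tag{6}$$

Second, for fixed $a$, at most $m$ agents $b$ satisfy $|B_a\cap B_b|\ge2$, since $B_a$ is a threat to each of them. Let $n_g$ be the number of agents $a$ with $g\in B_a$. Then

$$\frac{W^2}{m}\le\sum_{g\in G}n_g^2=\sum_{a,b}|B_a\cap B_b|\le\sum_a(n+mw_a)=n^2+mW .$$

Thus $W(W-m^2)\le mn^2$, which implies

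$$W\le m^2+n\sqrt m .\tag{7}$$

Substitute $n\le m^\gamma$ into (4), using (7) for $\gamma\le2$ and (6) for $\gamma\ge2$. This proves the second statement. ∎

Together, our bounds rule out a better agent reduction, even one that moves information from the deleted agents into large values.

**Corollary 4.4.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps every binary instance of EF1-Reformability with $m$ goods to an equivalent instance of either of the following kinds, even with arbitrary additive valuations, initial allocation and budget:*

*(a) an EF1 instance with $O(m)$ goods and $O(m^{3-\varepsilon})$ agents;*

*(b) an EF or EFX instance with $O(m^{4/3-\varepsilon})$ goods.*

*Proof.* Assume $\varepsilon\le1$. Alice runs the algorithm, pads the result in case (a), and then follows Theorem 4.3. The cost is $O(m^{4-\varepsilon/2}\log^2m)$ in case (a) and $O(m^{4-3\varepsilon}\log^2m)$ in case (b). Both contradict Theorem 3.3(a). ∎

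The exponent $4$ also arises without an initial allocation, in welfare maximization within EF1 allocations (see, e.g., [14]).

**Corollary 4.5.** *For values in $\{0,1,2\}$, deciding whether some EF1 allocation $\pi$ has welfare $\sum_av_a(\pi_a)$ at least a given threshold admits a kernel of $O(m^4)$ bits. Its compression exponent is $4$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* For the kernel, use the marking of Lemma 4.1, and also mark for each good the $m$ agents who value it most. A good held by an unmarked agent can be passed to an empty agent among these $m$ without lowering welfare. The rest of that proof is unchanged.

For the lower bound, take the EF1 instance from Theorem 3.3(a). Let the keeper value each switch at $2$ and the store value each resource at $2$. Let each spare agent value only her own good, at $1$. Set the threshold to $2m-k$, and discard $\sigma$ and $k$.

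A good contributes $2$ to the welfare if it is with its former owner, and at most $1$ otherwise. So an EF1 allocation that reaches the threshold moves at most $k$ goods, and direction $(\Leftarrow)$ of Lemma 3.1 applies. Conversely, the canonical allocation has welfare $2m-k$. It remains EF1, because the store and the spare agents value at most one good of $K$. Lemma 2.1 completes the proof. ∎

## 5 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we determined the compression exponents of EF-, EFX- and EF$c$-Reformability for binary and for general additive valuations. The cubic agent reduction of Bredereck et al. is optimal for EF1 and can be improved for EFX. For binary valuations, each relaxation of fairness raises the exponent by one. The reason is that an empty agent then objects only to larger sets of goods, so more agents can impose different constraints.

Two questions remain open. For general valuations, the weight reduction of Frank and Tardos [15] gives polynomial kernels with larger exponents, and we do not know whether kernels can match our protocols. Our hard instances also have budgets linear in $m$, so the optimal joint dependence on $m$ and a much smaller $k$ is still to be determined.
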